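# SHARP CONVERGENCE BOUNDS FOR STATIONARY INNER-ITERATION PRECONDITIONED GMRES FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unrestarted BA-GMRES method preconditioned by $\ell$ stationary inner iterations is analyzed in exact arithmetic for least squares problems of arbitrary rank. Morikuni and Hayami showed that it determines a solution without breakdown if the iteration matrix $H$ is semiconvergent. We replace this hypothesis by a necessary and sufficient condition, and under the original hypothesis we give a sharp rate. Let $K$ be the determinant of the quadratic form $\sum_{j\ge0}\|H^j\boldsymbol x\|_2^2$ on the range of $I-H$. The relative preconditioned residual at the $k$th outer iteration is at most $c_\ell\theta^{k\ell/2}$, where $1+\theta+\dots+\theta^\ell=K^{1/k}$ and $c_\ell$ depends only on $\ell$ and the norms of $H,\dots,H^{\ell-1}$ on that range. Hence, the convergence is superlinear, and $\lceil\log(c_\ell K/\varepsilon)/\log(\ell+1)\rceil$ outer iterations suffice for tolerance $\varepsilon$. For every $\ell$, every relaxation parameter in $(0,2)$, and every limiting value of $\theta$ in $(0,1)$, rank-deficient problems with SOR inner iterations attain the bound up to a factor independent of $k$. The constant $1/\log(\ell+1)$ is also optimal.

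**Key words.** least squares problems, inner-outer iteration, GMRES method, SOR method, superlinear convergence, rank-deficient problem

**AMS subject classifications.** 65F08, 65F10, 65F20

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ have rank $r\ge1$, let $\boldsymbol b\in\mathbf R^m$, and consider the problem

$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|_2. \tag{1.1}$$

The BA-GMRES method [6] is GMRES for $BA\boldsymbol x=B\boldsymbol b$, where $B\in\mathbf R^{n\times m}$ is a preconditioner. Morikuni and Hayami [16] let $B$ be the action of $\ell$ steps of a stationary method for $A^{\mathsf T}A\boldsymbol x=A^{\mathsf T}\boldsymbol b$. Their main result [16, Theorem 2.6] says that a solution of (1.1) is determined without breakdown for all $\boldsymbol b$ if the iteration matrix $H$ is semiconvergent, i.e., if $\lim_jH^j$ exists. The theory was developed in [17] and extended to general singular systems in [15].

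This theorem does not say how many outer iterations are needed. The bound $2\rho(H)^{k\ell}$ stated for full column rank in [16, Theorem 2.7] fails for nonnormal $H$. For example, let $A=I$ and let $H$ be a nilpotent Jordan block of order $\ell+1$. Then $\rho(H)=0$, but one outer iteration does not suffice when $B\boldsymbol b=\boldsymbol e_{\ell+1}$. The later bounds [17], [15, Theorem 2.5] have a linear rate and contain the condition number of a Jordan basis. Liao and Hayami [10] pointed out that such bounds miss the observed superlinear convergence. They explained it for diagonalizable matrices with clustered eigenvalues, by a bound involving the eigenvectors. Eigenvalues alone cannot suffice [5].

For general linear systems, there are superlinear GMRES bounds in terms of singular values [13, 18], or of a Frobenius norm and the spectrum [8]. Two determinant inequalities are closer to this paper. Kaporin [7] bounded the relative residual of the preconditioned conjugate gradient method, in the norm given by the preconditioner, by $(K^{1/k}-1)^{k/2}$. There, $K=(\text{trace}/n)^n/\det$ is formed from the preconditioned positive definite matrix. Meany [12] bounded the norm of the product of the projections onto the hyperplanes orthogonal to independent unit vectors by $(1-\Delta)^{1/2}$, where $\Delta$ is their Gram determinant; see [20] for dependent vectors.

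In this paper, we strengthen both the hypothesis and the conclusion of [16, Theorem 2.6]. Theorem 2.1 gives the exact condition for determining a solution. Our main result, Theorem 2.2, bounds the preconditioned residual for every semiconvergent $H$ and every $\ell$, without assuming symmetry, diagonalizability, or full rank. For Gauss–Seidel inner iterations and $A$ of full column rank with unit columns, it gives

$$\|B\boldsymbol r_k\|_2\le\ell\,\theta^{k\ell/2}\|\boldsymbol b\|_2\le\frac{\ell\,\|\boldsymbol b\|_2}{(\ell+1)^k\det(A^{\mathsf T}A)},\qquad \sum_{i=0}^\ell\theta^i=\det(A^{\mathsf T}A)^{-1/k}. \tag{1.2}$$

For $\ell=1$, the rate has Kaporin's form, although the preconditioned matrix is nonsymmetric. Theorem 4.1 shows that the rate is optimal for every $\ell$ when rank-deficient problems are admitted.

The paper proceeds as follows. Section 2 treats general stationary inner iterations, and Section 3 the SOR and Jacobi-type ones. Section 4 constructs worst-case problems. Section 5 contains the conclusions.

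We assume exact arithmetic and no restarts. Vectors are written in bold, $\mathcal R$ and $\mathcal N$ denote range and null space, and $\mathbb P_d$ is the space of real polynomials of degree at most $d$. The initial iterate is zero; for another one, replace $\boldsymbol b$ by the initial residual.

## 2. Convergence theory for stationary inner iterations.

### 2.1. Inner-iteration BA-GMRES method.

Let $M$ be nonsingular, and put $F=M^{-1}A^{\mathsf T}$ and $H=I-FA$. Taking $\ell\ge1$ inner iterations from zero gives

$$B=\sum_{i=0}^{\ell-1}H^iF,\qquad BA=I-H^\ell.$$

The matrix $F$ vanishes on $\mathcal R(A)^\perp$ and maps $\mathcal R(A)$ bijectively onto the $r$-dimensional space $\mathcal V=\mathcal R(I-H)$. This space is invariant under $H$. Let $G$ be the restriction of $H$ to $\mathcal V$, with the Euclidean inner product. From $H^j=I-\sum_{i<j}G^i(I-H)$, we see that $H$ is semiconvergent if and only if $\rho(G)<1$.

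Write $\boldsymbol r_k=\boldsymbol b-A\boldsymbol x_k$ and $\boldsymbol z_k=B\boldsymbol r_k\in\mathcal V$. The iterate $\boldsymbol x_k$ minimizes $\|\boldsymbol z_k\|_2$ over the Krylov subspace $\mathcal K_k=\mathcal K_k(BA,\boldsymbol z_0)$, so that

$$\|\boldsymbol z_k\|_2=\min\{\|p(G^\ell)\boldsymbol z_0\|_2:\ p\in\mathbb P_k,\ p(1)=1\}. \tag{2.1}$$

Breakdown at step $k$ means $\dim BA\mathcal K_k<k$ [1].

### 2.2. Condition for determining a solution.

**Theorem 2.1.** *BA-GMRES with $\ell$ inner iterations determines a solution of (1.1) without breakdown for all $\boldsymbol b$ if and only if $\mathcal R(I-H)\cap\mathcal N(I-H)=\{\boldsymbol 0\}$ and $H$ has no eigenvalue $\nu\ne1$ with $\nu^\ell=1$. In that case, it takes at most $r$ outer iterations. Otherwise, for all $\boldsymbol b$ outside a proper subspace of $\mathbf R^m$, no iterate solves (1.1).*

*Proof.* The condition says that $I-G^\ell$ is nonsingular. Put $C=\sum_{i<\ell}G^i$. Then $B=CF$ and $I-G^\ell=(I-G)C$. A vector $\boldsymbol x$ solves (1.1) if and only if $F(\boldsymbol b-A\boldsymbol x)=\boldsymbol 0$.

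If $I-G^\ell$ is nonsingular, the method is GMRES for a nonsingular system on $\mathcal V$. It reaches $\boldsymbol z_k=\boldsymbol 0$ without breakdown for some $k\le r$. Since $C$ is nonsingular, $F\boldsymbol r_k=\boldsymbol 0$.

Suppose that $I-G^\ell$ is singular. Every iterate has the form $C\boldsymbol u$ with $\boldsymbol u\in\mathcal V$. If it solves (1.1), then $F\boldsymbol b=(I-G^\ell)\boldsymbol u$. Since $F$ maps onto $\mathcal V$, this confines $\boldsymbol b$ to a proper subspace. ∎

### 2.3. Convergence bound.

Assume that $H$ is semiconvergent. On $\mathcal V$, define $W=\sum_{j\ge0}(G^j)^{\mathsf T}G^j$ and $\|\boldsymbol x\|_W^2=\boldsymbol x^{\mathsf T}W\boldsymbol x$. Then

$$\|\boldsymbol x\|_W^2=\|\boldsymbol x\|_2^2+\|G\boldsymbol x\|_W^2. \tag{2.2}$$

Embree [4] used the analogous Lyapunov inner product to obtain linear GMRES bounds. Let $\lambda_1\ge\dots\ge\lambda_r\ge1$ be the eigenvalues of $W$, and put

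$$K_k=\lambda_1\cdots\lambda_k,\qquad K=\det W\ge K_k,$$

$$\Phi(\theta)=\sum_{i=0}^\ell\theta^i,\qquad c_\ell=\sqrt{\ell(\ell+1)}\max_{0\le i<\ell}\|G^i\|_2.$$

Note that $K$ does not depend on $\ell$, and that $c_1=\sqrt2$.

**Theorem 2.2.** *Assume that $H$ is semiconvergent. For $1\le k\le r$, let $\theta_k\ge0$ solve $\Phi(\theta_k)=K_k^{1/k}$. Then, for all $\boldsymbol b\in\mathbf R^m$,*

$$\|\boldsymbol z_k\|_2\le\theta_k^{k\ell/2}\min\{\|\boldsymbol z_0\|_W,\ c_\ell\|\boldsymbol z_0\|_2\}. \tag{2.3}$$

Since $\Phi$ is increasing, $K_k$ may be replaced by any upper bound, such as $K$. The inequalities $\Phi(\theta)\ge(\ell+1)\theta^{\ell/2}$ and $\Phi(\theta)\ge1+\theta$ then give the following.

**Corollary 2.3.** *If $H$ is semiconvergent, then for all $k\ge1$,*

$$\|\boldsymbol z_k\|_2\le c_\ell\min\Big\{\frac{K}{(\ell+1)^k},\ \big(K^{1/k}-1\big)^{k\ell/2}\Big\}\|\boldsymbol z_0\|_2.$$

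*For $0<\varepsilon<1$, the criterion $\|\boldsymbol z_k\|_2\le\varepsilon\|\boldsymbol z_0\|_2$ is met within $\lceil\log(c_\ell K/\varepsilon)/\log(\ell+1)\rceil$ outer iterations.*

For $k\ge\log K$, the second term is at most $(2\log K/k)^{k\ell/2}$. Thus, the bound is superlinear and does not involve the dimension. It is uninformative while $K_k^{1/k}\ge\ell+1$, and Section 4 shows that this delay is unavoidable.

### 2.4. Proof of the convergence bound.

We follow Kaporin's idea [7] of controlling successive residual ratios by a determinant. The new step is to track all $\ell$ intermediate powers of $G$, so that the same determinant is used $\ell$ times.

Put $X=G^\ell$ and $\boldsymbol v=\boldsymbol z_0$. If $\boldsymbol v,X\boldsymbol v,\dots,X^k\boldsymbol v$ are linearly dependent, then $\boldsymbol z_k=\boldsymbol 0$, because $I-X$ is nonsingular. Hence, assume that they are independent. For each $0\le i\le\ell$, the vectors $G^iX^d\boldsymbol v$, $0\le d<k$, are then independent, as is seen by applying $G^{\ell-i}$.

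For $0\le j\le k\ell$, write $j=d\ell+i$ with $0\le i<\ell$, and define

$$s_j=\max_{0\ne p\in\mathbb P_d}\frac{p(1)^2}{\|G^ip(X)\boldsymbol v\|_W^2}.$$

Set $s_j=0$ for $j<0$. By (2.1) and (2.2), $\|\boldsymbol z_k\|_2^2\le1/s_{k\ell}$.

For $j<k\ell$, let $Q_{i,d}$ and $E_{i,d}$ be the Gram matrices of $G^i\boldsymbol v,G^iX\boldsymbol v,\dots,G^iX^d\boldsymbol v$ in the $W$ and Euclidean inner products, respectively. Put

$$q_{i,d}=\frac{\det Q_{i,d}}{\det E_{i,d}},\qquad q_{i,-1}=1,\qquad \pi_{j+1}=\frac{q_{i,d}}{q_{i,d-1}}.$$

The number $q_{i,k-1}$ is the determinant of the compression of $W$ to a $k$-dimensional subspace. By Cauchy's interlacing theorem, it is at most $K_k$. Hence,

$$\prod_{j=1}^{k\ell}\pi_j=\prod_{i=0}^{\ell-1}q_{i,k-1}\le K_k^\ell. \tag{2.4}$$

**Lemma 2.4.** *For $0\le j<k\ell$, we have $s_j<s_{j+1}$ and*

$$\pi_{j+1}\ge\frac{s_{j+1}-s_{j-\ell}}{s_{j+1}-s_j}.$$

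*Proof.* Let $\mathbf 1$ denote a vector of ones. Then $s_j=\mathbf 1^{\mathsf T}Q_{i,d}^{-1}\mathbf 1$ and $s_{j-\ell}=\mathbf 1^{\mathsf T}Q_{i,d-1}^{-1}\mathbf 1$. For $d=0$, the latter is zero, and empty determinants are one. Every $p\in\mathbb P_d$ satisfies

$$\|G^{i+1}p(X)\boldsymbol v\|_W^2\ge p(1)^2/s_{j+1}.$$

For $i<\ell-1$, this is the definition of $s_{j+1}$. For $i=\ell-1$, apply that definition to $zp(z)\in\mathbb P_{d+1}$. Thus, (2.2) gives

$$0\prec E_{i,d}\preceq\tilde E:=Q_{i,d}-\mathbf 1\mathbf 1^{\mathsf T}/s_{j+1}.$$

The determinant of $\tilde E$ is $(1-s_j/s_{j+1})\det Q_{i,d}$, so $s_j<s_{j+1}$. The determinant of its leading block of order $d$ is $(1-s_{j-\ell}/s_{j+1})\det Q_{i,d-1}$.

For a positive definite matrix, the quotient of these two determinants is the minimum of the quadratic form over vectors with last entry one. It is therefore monotone in the matrix, and

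$$\frac{\det E_{i,d}}{\det E_{i,d-1}}\le\frac{\det Q_{i,d}}{\det Q_{i,d-1}}\cdot\frac{s_{j+1}-s_j}{s_{j+1}-s_{j-\ell}}.\qquad∎$$

*Proof of Theorem 2.2.* If $\theta_k>1$, then (2.3) follows from $\|\boldsymbol z_k\|_2\le\|\boldsymbol z_0\|_2$. Let $\theta_k\le1$. Put $w_i=\|G^i\boldsymbol v\|_W^2$ and

$$y_j=w_j/w_{j-1}\quad(1\le j\le\ell),\qquad y_j=s_{j-1}/s_j\quad(\ell<j\le k\ell).$$

We have $s_j=1/w_j$ for $0\le j<\ell$, and $s_\ell\ge1/w_\ell$. Hence, $0<s_{j-1}/s_j\le y_j<1$ for $1\le j\le k\ell$, and

$$\|\boldsymbol z_k\|_2^2\le w_0\,y^{k\ell},\qquad y:=(y_1\cdots y_{k\ell})^{1/(k\ell)}. \tag{2.5}$$

For $j\le\ell$, (2.2) gives $\pi_j=1/(1-y_j)$. For $j>\ell$, Lemma 2.4 and the concavity of $u\mapsto\log(1-e^u)$ on $u<0$ give

$$\pi_j\ge\frac{1-y_jy_{j-1}\cdots y_{j-\ell}}{1-y_j}\ge\frac1{1-y_j}\prod_{i=0}^\ell\big(1-y_{j-i}^{\ell+1}\big)^{1/(\ell+1)}.$$

Multiply these relations over $j$. In the last products, each index occurs at most $\ell+1$ times, and an index $j\le\ell$ occurs at most $j$ times. All their factors lie in $(0,1)$. Since $\Phi(y_j)=(1-y_j^{\ell+1})/(1-y_j)$, (2.4) yields

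$$\prod_{j=1}^{k\ell}\Phi(y_j)\le K_k^\ell\prod_{j=1}^\ell\big(1-y_j^{\ell+1}\big)^{1-j/(\ell+1)}. \tag{2.6}$$

In particular, $K_k>1$ and $\theta_k>0$.

We use the last product in (2.6) to return from the $W$-norm to the Euclidean norm. Let $\Gamma=\sum_{i<\ell}\|G^i\boldsymbol v\|_2^2$. For $1\le j\le\ell$, adding $\sum_{i<j-1}\|G^i\boldsymbol v\|_2^2$ to the numerator and denominator shows that

$$1-y_j=\frac{\|G^{j-1}\boldsymbol v\|_2^2}{w_{j-1}}\le\frac{\Gamma}{w_0}.$$

Therefore,

$$1-y_j^{\ell+1}\le\eta:=\min\{1,(\ell+1)\Gamma/w_0\}.$$

The exponents in the last product of (2.6) sum to $\ell/2$, so the right-hand side of (2.6) is at most $K_k^\ell\eta^{\ell/2}$.

The function $\psi(u)=\log\Phi(e^u)$ is increasing and convex. Jensen's inequality gives

$$\psi(\log y)\le\psi(\log\theta_k)+\frac{\log\eta}{2k}.$$

Hence, $y\le\theta_k\le1$. Since $\psi'(u)\le\psi'(0)=\ell/2$ for $u\le0$,

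$$\frac\ell2\log\frac{\theta_k}{y}\ge\psi(\log\theta_k)-\psi(\log y)\ge-\frac{\log\eta}{2k}.$$

Thus, $y^{k\ell}\le\eta\,\theta_k^{k\ell}$, and (2.5) gives

$$\|\boldsymbol z_k\|_2^2\le\min\{w_0,(\ell+1)\Gamma\}\,\theta_k^{k\ell}.$$

Finally, $(\ell+1)\Gamma\le c_\ell^2\|\boldsymbol v\|_2^2$. ∎

## 3. NR-SOR and Cimmino-NR inner iterations.

In this section, the columns $\boldsymbol a_j$ of $A$ are nonzero. Write $A^{\mathsf T}A=L+D+L^{\mathsf T}$, with $D$ diagonal and $L$ strictly lower triangular. For real $\omega\ne0$, NR-SOR has $M=\omega^{-1}D+L$, and Cimmino-NR has $M=\omega^{-1}D$.

Let $Y$ be the restriction of $I-AF$ to $\mathcal R(A)$. Then $GF=FY$ on $\mathcal R(A)$, so $G$ and $Y$ are similar. Expanding $Y^{\mathsf T}Y$ gives the classical identity

$$I-Y^{\mathsf T}Y=F^{\mathsf T}(M+M^{\mathsf T}-A^{\mathsf T}A)F\quad\text{on }\mathcal R(A). \tag{3.1}$$

The next theorem widens the parameter ranges of [16, Theorems 3.1 and 3.2]. For CG-type outer iterations, the role of the parity of $\ell$ was observed in [14].

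**Theorem 3.1.** *BA-GMRES determines a solution of (1.1) without breakdown for all $\boldsymbol b$ in the following cases:*

1. *NR-SOR with $\omega\notin\{0,2\}$ and any $\ell$;*
2. *Cimmino-NR with $\omega\ne0$, provided that $\ell$ is odd or $2/\omega$ is not an eigenvalue of $AD^{-1}A^{\mathsf T}$.*

*Proof.* For NR-SOR, the middle factor in (3.1) is $(2/\omega-1)D$, which is definite. Hence, the eigenvalues of $Y$ lie all inside or all outside the unit circle. For Cimmino-NR, they are the real numbers $1-\omega\mu\ne1$, where $\mu$ is a positive eigenvalue of $AD^{-1}A^{\mathsf T}$. In both cases, $I-G^\ell$ is nonsingular, and Theorem 2.1 applies. ∎

The value $\omega=2$ must be excluded for NR-SOR. For $A=[1\ \ 1]$, it gives $Y=I$.

We now evaluate the constants in Theorem 2.2. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the positive singular values of $A$. Let $A_J$ consist of the columns $\boldsymbol a_j$ that are not in the span of the preceding columns.

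**Theorem 3.2.** *Let $A$ have unit columns, and use NR-SOR with $0<\omega<2$. Put $\gamma=\omega/(2-\omega)$. Then $H$ is semiconvergent, and*

$$K\le\frac{[\omega(2-\omega)]^{-r}}{\det(A_J^{\mathsf T}A_J)},\qquad K_k\le\prod_{i=1}^k\frac{\|I+\omega L\|_2^2}{\omega(2-\omega)\,\sigma_{r+1-i}^2},$$

*with equality in the first inequality if $r=n$. Moreover,*

$$c_\ell\le(\ell+1)\big(1+\sqrt{\gamma(\ell-1)}\,\|A\|_2\big),\qquad\|\boldsymbol z_0\|_W\le\ell\sqrt\gamma\,\|\boldsymbol b\|_2.$$

*Proof.* Here, (3.1) reads

$$I-Y^{\mathsf T}Y=\gamma^{-1}F^{\mathsf T}F=\omega(2-\omega)UU^{\mathsf T},\qquad U=A(I+\omega L)^{-\mathsf T}. \tag{3.2}$$

Hence, $\|Y\|_2<1$. For $\boldsymbol u\in\mathcal R(A)$, a telescoping sum gives

$$\|F\boldsymbol u\|_W^2=\sum_{j\ge0}\|FY^j\boldsymbol u\|_2^2=\gamma\|\boldsymbol u\|_2^2. \tag{3.3}$$

By (3.2) and (3.3), the eigenvalues of $W$ are the reciprocals of those of $I-Y^{\mathsf T}Y$. The bound on $K_k$ follows from $UU^{\mathsf T}\succeq AA^{\mathsf T}/\|I+\omega L\|_2^2$.

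The $j$th column of $U$ lies in $\boldsymbol a_j+\operatorname{span}\{\boldsymbol a_1,\dots,\boldsymbol a_{j-1}\}$. Thus, the submatrix $U_J$ corresponding to $A_J$ equals $A_J$ times a unit upper triangular matrix. Since $UU^{\mathsf T}\succeq U_JU_J^{\mathsf T}$, the determinant of $UU^{\mathsf T}$ on $\mathcal R(A)$ is at least $\det(A_J^{\mathsf T}A_J)$. Equality holds if $r=n$.

Next, $(I-H^i)\boldsymbol x=\sum_{j<i}FY^jA\boldsymbol x$. By (3.3) and the Cauchy–Schwarz inequality, its norm is at most $\sqrt{\gamma i}\,\|A\boldsymbol x\|_2$. This bounds $c_\ell$.

Finally, $\boldsymbol z_0=F\sum_{i<\ell}Y^iAA^\dagger\boldsymbol b$, and (3.3) bounds $\|\boldsymbol z_0\|_W$. ∎

Theorems 2.2 and 3.2 give (1.2). If the columns are not normalized, normalizing them replaces $H$ by $D^{1/2}HD^{-1/2}$ and $\boldsymbol z_0$ by $D^{1/2}\boldsymbol z_0$. By (2.1), the bounds on $\|\boldsymbol z_k\|_2/\|\boldsymbol z_0\|_2$ for the normalized matrix then hold for $A$ with the extra factor $\kappa_2(D^{1/2})$.

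## 4. Sharpness of the bound.

Fix $\ell\ge1$ and $\omega\in(0,2)$. Let $\mathcal C$ be the class of problems (1.1), of any size and rank, with unit columns and NR-SOR inner iterations, such that $\max_{i<\ell}\|G^i\|_2\le2$. The last restriction is void for $\ell=1$.

**Theorem 4.1.**

(i) *For each $\theta\in(0,1)$, there are a constant $c>0$ and, for every $k\ge1$, a problem in $\mathcal C$ with $r>k$ and $\boldsymbol z_0\neq\boldsymbol 0$, such that $\theta_k\to\theta$ as $k\to\infty$ and*

$$\|\boldsymbol z_k\|_2\ge c\,\theta_k^{k\ell/2}\|\boldsymbol z_0\|_2.$$

*The same holds if $\theta_k$ is defined with $K$ in place of $K_k$.*

(ii) *Fix $\varepsilon\in(0,1)$. Let $k^*(\bar K)$ be the largest number of outer iterations needed to attain $\|\boldsymbol z_k\|_2\le\varepsilon\|\boldsymbol z_0\|_2$ among the problems in $\mathcal C$ with $K\le\bar K$. Then*

$$\lim_{\bar K\to\infty}\frac{k^*(\bar K)}{\log\bar K}=\frac1{\log(\ell+1)}.$$

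For the proof, we show that NR-SOR can imitate suitable normal matrices, and then construct extremal ones.

### 4.1. Realization by NR-SOR.

The following is a real, approximate form of known factorizations of contractions into orthogonal projections [9, 19]. We include a direct proof.

**Lemma 4.2.** *Let $Y_0\in\mathbf R^{N\times N}$ be normal, with $\|Y_0\|_2<1$ and $\det Y_0>0$. There are matrices $A$ of rank $N+1$ with unit columns for which $G$, in a suitable orthonormal basis, is arbitrarily close to $0\oplus Y_0$.*

*Proof.* One NR-SOR sweep acts on the residual as

$$Y=(I-\omega\boldsymbol a_n\boldsymbol a_n^{\mathsf T})\cdots(I-\omega\boldsymbol a_1\boldsymbol a_1^{\mathsf T}).$$

Let $\mathcal S$ be the closure of the set of all such products of unit-vector factors on $\mathbf R^{N+1}$. It is a semigroup. Repeating a column shows that it contains every projection $P_{\boldsymbol a}=I-\boldsymbol a\boldsymbol a^{\mathsf T}$.

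Let $R$ be a rotation by an angle $\phi$ in the plane of two orthonormal vectors $\boldsymbol a,\boldsymbol a'$. Multiply the projections associated with $R^{j/p}\boldsymbol a$, $j=0,\dots,p$, from right to left. The product annihilates $\boldsymbol a$, maps $\boldsymbol a'$ to $\cos^p(\phi/p)R\boldsymbol a'$, and fixes the complement of the plane. Letting $p\to\infty$ gives $RP_{\boldsymbol a}\in\mathcal S$.

Let $\boldsymbol e_1$ be the first coordinate vector, let $\boldsymbol e_1,\boldsymbol u,\boldsymbol u'$ be orthonormal, and put $\boldsymbol a=\cos\phi\,\boldsymbol u+\sin\phi\,\boldsymbol u'$. Let $R_1,R_2,R_3$ be the plane rotations by $\pi/2,\phi,\pi/2$ that take $\boldsymbol e_1\mapsto\boldsymbol u\mapsto\boldsymbol a\mapsto\boldsymbol e_1$. Checking on $\boldsymbol e_1,\boldsymbol u,\boldsymbol u'$ shows that $R_3R_2R_1=R_2$. Hence,

$$(R_3P_{\boldsymbol a})(R_2P_{\boldsymbol u})(R_1P_{\boldsymbol e_1})=R_2P_{\boldsymbol e_1}\in\mathcal S.$$

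Thus, $\mathcal S$ contains $0\oplus Q$ for every $Q\in SO(N)$.

For $\boldsymbol a=\cos\phi\,\boldsymbol e_1+\sin\phi\,\boldsymbol u$, we also have

$$P_{\boldsymbol e_1}P_{\boldsymbol a}P_{\boldsymbol e_1}=P_{\boldsymbol e_1}-\sin^2\phi\,\boldsymbol u\boldsymbol u^{\mathsf T}.$$

So $\mathcal S$ contains $0\oplus P$ for every symmetric positive definite contraction $P$. By the polar decomposition, $0\oplus Y_0\in\mathcal S$.

A product $Y$ close to $0\oplus Y_0$ has norm less than one, so its vectors $\boldsymbol a_j$ span $\mathbf R^{N+1}$. Put $S=(I-Y^{\mathsf T}Y)^{1/2}$. By (3.2), $F$ is $\sqrt\gamma\,S$ followed by an isometry. Hence, $G$ is orthogonally similar to $SYS^{-1}$. As $Y\to0\oplus Y_0$, this matrix tends to $0\oplus Y_0$, because $Y_0$ is normal. ∎

### 4.2. Extremal spectra.

Fix $\theta\in(0,1)$, and put $Z=\Phi(\theta)$ and $t=\theta^{\ell/2}$. We write $a\asymp b$ if $a/b$ lies between positive constants that depend only on $\ell$ and $\theta$. For distinct nodes $\mu_j$ with Lagrange polynomials $\varphi_j$, put $\Lambda=\sum_j|\varphi_j(1)|$.

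**Lemma 4.3.** *There is $\rho_0<1$ with the following property. For every odd $N$, there is a real normal matrix $Y_0$ of order $N$ such that $\det Y_0>0$, $\|Y_0\|_2\le\rho_0$, the eigenvalues $\mu_j$ of $Y_0^\ell$ are distinct, and*

$$\det(I-Y_0^{\mathsf T}Y_0)^{-1}\asymp Z^N,\qquad\Lambda\asymp t^{-N}.$$

*Proof.* Define

$$\tau=t/Z,\qquad\alpha=\sqrt\theta\,(1-\tau t),\qquad g(z)=\frac{\alpha}{1-\tau/z},\qquad f(z)=zg(z)^\ell.$$

Then $f(1/t)=1$. The inequality of arithmetic and geometric means gives $(\ell+1)\tau<1$.

Both $(z-\tau)(1/z-\tau)-\alpha^2$ and $(z-t)(1/z-t)/Z$ have the form $\text{const}-\tau(z+1/z)$. Both vanish at $z=1/t$; for the first, use $Z(1-\theta)=1-\theta t^2$. Hence, they coincide, and

$$1-|g(z)|^2=\frac{|z-t|^2}{Z|z-\tau|^2}\qquad(|z|=1). \tag{4.1}$$

In particular, $\rho_0:=\max_{|z|=1}|g(z)|<1$.

For $|j|\le(N-1)/2$, let $\zeta_j=e^{2\pi\mathrm ij/N}$ and $\nu_j=e^{2\pi\mathrm ij/(N\ell)}g(\zeta_j)$. Since $\nu_{-j}=\bar\nu_j$ and $\nu_0>0$, these are the eigenvalues of a real normal matrix $Y_0$ with positive determinant. By (4.1),

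$$\prod_j(1-|\nu_j|^2)=Z^{-N}\frac{(1-t^N)^2}{(1-\tau^N)^2}\asymp Z^{-N}.$$

The nodes $\mu_j=\nu_j^\ell=f(\zeta_j)$ are Fejér points, and we estimate their products in the standard way. The polynomial $h(w)=\alpha^\ell/f(1/w)=w(1-\tau w)^\ell$ satisfies $\operatorname{Re}(wh'/h)>0$ for $|w|<1/((\ell+1)\tau)$. An analytic function on a disk centered at zero with this property, $h(0)=0$, and $h'(0)\neq0$ is univalent [3, Theorem 2.10]. Hence, $f$ is univalent on $|z|>(\ell+1)\tau$, and the $\mu_j$ are distinct.

It follows that

$$\Psi(z,\zeta)=\frac{f(z)-f(\zeta)}{z-\zeta},\qquad\Psi(z,z)=f'(z),$$

is analytic and nonzero when both variables lie in that domain. It tends to $\alpha^\ell$ as $\zeta\to\infty$. Thus, $\log|\Psi(z,\cdot)|$ is harmonic, including at infinity, and has mean $\ell\log\alpha$ on the unit circle. It is Lipschitz on the circle, uniformly for $1\le|z|\le1/t$. Comparing the mean with its Riemann sum gives $\prod_i|\Psi(z,\zeta_i)|\asymp\alpha^{\ell N}$ for these $z$.

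We have $\prod_i|1/t-\zeta_i|=t^{-N}-1$ and $\prod_{i\ne j}|\zeta_j-\zeta_i|=N$. Taking $z=1/t$ and $z=\zeta_j$, we obtain

$$\prod_i|1-\mu_i|\asymp\alpha^{\ell N}t^{-N},\qquad\prod_{i\ne j}|\mu_j-\mu_i|\asymp N\alpha^{\ell N}.$$

Since $|1-\mu_j|\asymp1$, this gives $|\varphi_j(1)|\asymp t^{-N}/N$ for every $j$. ∎

*Proof of Theorem 4.1.* Suppose first that $G=0\oplus Y_0$, where $Y_0$ is as in Lemma 4.2 and $Y_0^\ell$ has distinct eigenvalues $\mu_j$. Then $W=(I-G^{\mathsf T}G)^{-1}$.

Following Liesen and Tichý [11], choose a real unit vector $\boldsymbol z_0$ whose components along orthonormal eigenvectors of $Y_0$ have squared moduli $|\varphi_j(1)|/\Lambda$. This is possible because conjugate nodes have equal weights. If $p(1)=1$ and $\deg p$ is less than the number of nodes, the Cauchy–Schwarz inequality gives

$$1=\Big|\sum_jp(\mu_j)\varphi_j(1)\Big|\le\Lambda\,\|p(G^\ell)\boldsymbol z_0\|_2.$$

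Hence, $\|\boldsymbol z_k\|_2\ge1/\Lambda$ whenever $k$ is less than the number of nodes.

For such $k$, the vectors $(I-G^\ell)^j\boldsymbol z_0$, $1\le j\le k$, are independent. Thus, the minimum (2.1) is continuous in $G$ at this matrix, and so are $K$, $K_k$, and $\|G^i\|_2$. Every $\boldsymbol z_0\in\mathcal V$ equals $B\boldsymbol b$ for some $\boldsymbol b$. By Lemma 4.2, problems in $\mathcal C$ reproduce all these quantities to any accuracy. It therefore suffices to compute with $G=0\oplus Y_0$.

(i) Apply Lemma 4.3 with the odd number $N\in\{k+1,k+2\}$. Then $\|\boldsymbol z_k\|_2\ge1/\Lambda\asymp t^k$. Since $r\le k+3$ and $\lambda_1\le1/(1-\rho_0^2)$, we have $K_k\asymp K\asymp Z^k$. With either definition of $\theta_k$, this gives $\log\theta_k=\log\theta+O(1/k)$ as $k\to\infty$. Hence, $\theta_k^{k\ell/2}=O(t^k)$.

(ii) Corollary 2.3 shows that the upper limit is at most $1/\log(\ell+1)$. For the lower bound, append the eigenvalue $(1-\delta)^{1/\ell}$ to the matrix of Lemma 4.3, where $\delta=t^N/N$. This adds the node $1-\delta$. As $N\to\infty$, its term in the new Lagrange sum is

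$$\prod_j\frac{|1-\mu_j|}{|1-\delta-\mu_j|}=(1+O(\delta))^N\to1.$$

Each old term is multiplied by $\delta/|\mu_j-1+\delta|$, so the old terms total $O(\delta t^{-N})=O(1/N)$. Hence, $\|\boldsymbol z_N\|_2\to1$, while

$$\log K=N\log(Z/t)+O(\log N).$$

Choosing the largest odd $N$ with $K<\bar K$ gives

$$\liminf_{\bar K\to\infty}\frac{k^*(\bar K)}{\log\bar K}\ge\frac1{\log(Z/t)}.$$

As $\theta\to1$, we have $Z/t\to\ell+1$. ∎

### 4.3. A full-rank example.

The matrices in Theorem 4.1 have many more columns than their rank. For one Gauss–Seidel sweep, a tridiagonal matrix already attains the bound.

**Proposition 4.4.** *Let $\ell=\omega=1$, $0<t<1$, $n=k+1$, and $A^{\mathsf T}A=\operatorname{tridiag}(-\beta,1,-\beta)$ with $\beta=t/(1+t^2)$. If $\boldsymbol z_0=\boldsymbol e_n$, then*

$$\|\boldsymbol z_k\|_2\ge(1-t^2)^{3/2}t^k,\qquad K\le(1+t^2)^{k+1}.$$

*In particular, the bound $\sqrt2\,(K^{1/k}-1)^{k/2}$ of Corollary 2.3 is attained up to a factor depending only on $t$.*

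*Proof.* The three-term recurrence for the determinant gives

$$K^{-1}=\det(A^{\mathsf T}A)=(1+t^2)^{-n}\,\frac{1-t^{2n+2}}{1-t^2}\ge(1+t^2)^{-n}.$$

The matrix $H=-M^{-1}L^{\mathsf T}$ is lower Hessenberg, so $\boldsymbol x_k\in\operatorname{span}\{\boldsymbol e_2,\dots,\boldsymbol e_n\}$. Define $\boldsymbol q$ by $q_i=t^{-(n+1-i)}-t^{n+1-i}$, and put $\boldsymbol u=M^{\mathsf T}\boldsymbol q$. Then $A^{\mathsf T}A\boldsymbol q$ is a multiple of $\boldsymbol e_1$. Hence, $\boldsymbol u^{\mathsf T}BA\boldsymbol x_k=0$ and

$$\boldsymbol u^{\mathsf T}\boldsymbol z_k=u_n=1/t-t.$$

Since $0<u_i\le q_i$, we have $\|\boldsymbol u\|_2\le t^{-n}(1-t^2)^{-1/2}$. The lower bound follows. ∎

## 5. Conclusions.

We characterized the stationary inner iterations for which BA-GMRES determines a least squares solution without breakdown. For every semiconvergent iteration matrix, we proved a superlinear bound on the preconditioned residual, governed by a determinant $K$ that is independent of the number of inner iterations. For NR-SOR with $0<\omega<2$ and unit columns, $K$ was bounded directly in terms of $A$.

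The rate is attained by NR-SOR for every $\ell$. In the class $\mathcal C$, the worst-case number of outer iterations for a fixed tolerance is asymptotically $\log K/\log(\ell+1)$. Among NR-SOR problems of full column rank, we proved sharpness only for $\ell=\omega=1$.

## REFERENCES

[1] P. N. Brown and H. F. Walker, *GMRES on (nearly) singular systems*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 37–51.

[3] P. L. Duren, *Univalent Functions*, Springer, New York, 1983.

[4] M. Embree, *Extending Elman's bound for GMRES*, arXiv:2312.15022.

[5] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[6] K. Hayami, J.-F. Yin, and T. Ito, *GMRES methods for least squares problems*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2400–2430.

[7] I. E. Kaporin, *New convergence results and preconditioning strategies for the conjugate gradient method*, Numer. Linear Algebra Appl., 1 (1994), pp. 179–210.

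[8] I. E. Kaporin, *Superlinear convergence in minimum residual iterations*, Numer. Linear Algebra Appl., 12 (2005), pp. 453–470.

[9] K.-H. Kuo and P. Y. Wu, *Factorization of matrices into partial isometries*, Proc. Amer. Math. Soc., 105 (1989), pp. 263–272.

[10] Z. Liao and K. Hayami, *Superlinear convergence of GMRES for clustered eigenvalues and its application to least squares problems*, arXiv:2408.00693.

[11] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

[12] R. K. Meany, *A matrix inequality*, SIAM J. Numer. Anal., 6 (1969), pp. 104–107.

[13] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[14] K. Morikuni, *Inner-iteration preconditioning with a symmetric splitting matrix for rank-deficient least squares problems*, arXiv:1504.00889.

[15] K. Morikuni, *Multistep matrix splitting iteration preconditioning for singular linear systems*, arXiv:1504.01713.

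[16] K. Morikuni and K. Hayami, *Stationary inner-iteration preconditioned GMRES method for least squares problems*, manuscript.

[17] K. Morikuni and K. Hayami, *Convergence of inner-iteration GMRES methods for rank-deficient least squares problems*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 225–250.

[18] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[19] T. Oikhberg, *Products of orthogonal projections*, Proc. Amer. Math. Soc., 127 (1999), pp. 3659–3669.

[20] V. Patel, M. Jahangoshahi, and D. A. Maldonado, *An implicit representation and iterative solution of randomly sketched linear systems*, arXiv:1904.11919.
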